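# State Consensus for Unstable Multi-agent Systems over Balanced Time-varying Graphs: How Often Must the Graph Be Connected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ identical reachable discrete-time linear agents on balanced digraphs with weighted degrees at most 1. Every cut carries total weight at least $\delta\in(0,1)$ during any $T\ge2$ consecutive steps, and there is no dwell time. Put $h=(4\delta/T)\sin^2(\pi/2N)$, and let $M(A)$ be the Mahler measure of the agent. Suppose that the eigenvalues on or outside the unit circle lie within $\varepsilon\sin(\pi/2N)/T$ of 1, where $\varepsilon<1$. We prove that one static gain achieves exponential consensus on all such graph sequences if $\log M(A)\le(1-\varepsilon)^2h/(1+14\delta)$. For single-input agents without stable modes, $\log M(A)\le h/(1-\delta)$ is necessary. In particular, the best static-gain decay exponent for a chain of $n$ integrators is $(1+O(\delta))h/n$, uniformly in $n$, $N$ and $T$. We also show that every frequency band strictly below $2\pi/(NT)$ tolerates a positive amount of instability, independent of the agent's order. For even $T$ this limiting frequency is exact.

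**Index Terms.** Discrete-time multi-agent systems, Mahler measure, state consensus, time-varying graph.

## I. Introduction

How much instability a network can tolerate is a basic question of consensus control. For single-input agents on a fixed undirected graph, You and Xie [1] answered it by comparing the Mahler measure of the agent with the eigen-ratio of the Laplacian. Dynamic compensation replaces this ratio by its square root [2].

Less is known when the graph is connected only jointly over windows of time [3]. For single integrators on balanced graphs, the worst-case convergence time has order $N^2T$ [4]. Agents without exponential instability can be synchronized by exchanging controller states [5], and neutrally stable agents by a static gain under a dwell time [6]. A single continuous-time system with persistently exciting input and no exponential instability is treated in [7]. Sufficient conditions that allow some exponential instability appear in [8], [9] in discrete time and in [10], [11] in continuous time. To our knowledge, no matching necessary and sufficient bounds have been available for single-input agents of arbitrary order.

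Our starting point is the work of Zhang, Chen and Gu [12]. They removed the dwell time and proposed that a small gain condition should determine how often the graph must be connected. For neutrally unstable agents, their condition is a hypothesis on the closed-loop output, so it gives no bound in terms of the agent and the graph. Their examples show two kinds of failure: oscillators resonate with a periodic graph, and triple integrators diverge when links become rare.

We quantify both effects.

1. For agents that oscillate slowly compared with $1/(NT)$, we construct a static gain that tolerates $\log M(A)$ up to nearly $h\approx\pi^2\delta/(N^2T)$ when $\delta$ is small. This is optimal to first order for single-input agents without stable modes (Theorem 1). The frequency restriction holds automatically for exponentially unstable plants sampled at the required rate (Corollary 2).
2. For large $N$ and small $\delta$, time-invariant compensators driven by one scalar relative signal raise this threshold by a factor of at most about two (Theorem 2). The square-root improvement of [2] is therefore lost.
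3. Resonance cannot prevent consensus of neutrally stable or neutrally unstable agents whose frequencies are below $2\pi/(NT)$. For even $T$ it can at that frequency (Theorem 3).

Section II formulates the problem and prepares the design. Section III treats the growth of the agents and Section IV their oscillation, each with an example. Section V concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\iota=\sqrt{-1}$. For $0<r\le1$ define

$$
M_r(A)=\prod_{i}\max\{1,|\lambda_i(A)|/r\},\qquad
\omega_r(A)=\max\{|\lambda_i(A)-1|:\ |\lambda_i(A)|\ge r\},
$$

where an empty maximum is 0. The Mahler measure is $M(A)=M_1(A)$.

## II. Problem Formulation

The multi-agent system (MAS) consists of $N\ge2$ agents with the protocol

$$
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad
u_i(k)=-\mu F\sum_{j}a_{ij}(k)[x_i(k)-x_j(k)],
$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $a_{ij}\ge0$ and $a_{ii}=0$. With $\mathcal L(k)$ the Laplacian, the global state obeys

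$$
x(k+1)=[I\otimes A-\mu\mathcal L(k)\otimes BF]\,x(k). \tag{1}
$$

**Assumption (A).** The pair $(A,B)$ is reachable.

**Assumption (L).** For all $i$ and $k$, $\ \sum_ja_{ij}(k)=\sum_ja_{ji}(k)\le1$.

**Definition 1.** Let $T\ge2$ be an integer and $0<\delta\le1$. The class $\mathbb G=\mathbb G(N,T,\delta)$ consists of the graph sequences that satisfy Assumption (L) and

$$
\sum_{t=k}^{k+T-1}\ \sum_{i\in U,\,j\notin U}a_{ij}(t)\ge\delta \tag{2}
$$

for every $k\ge0$ and every nonempty proper subset $U$ of the agents. We put

$$
s=\sin\frac{\pi}{2N},\qquad h=\frac{4\delta s^2}{T}.
$$

Note that $s\le1/\sqrt2$ and $h\le\delta$. The number $4s^2$ is the smallest positive Laplacian eigenvalue of the path with unit weights.

**Remark 1.** The papers [6], [12] assume $\mathcal L+\mathcal L'\ge\bar\mu\mathcal L'\mathcal L$ for some $\bar\mu>0$. This bounds the weights. It also forces $\mathcal L'\mathbf 1=0$, because $\mathcal L+\mathcal L'\ge0$ and $\mathbf 1'(\mathcal L+\mathcal L')\mathbf 1=0$. Conversely, Assumption (L) makes $I-\mathcal L$ doubly stochastic. Hence $\|I-\mathcal L\|\le1$, that is,

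$$
\mathcal L+\mathcal L'\ge\mathcal L'\mathcal L. \tag{3}
$$

The two assumptions thus agree up to a scaling of the weights. $\square$

The disagreement space $\mathcal X=\mathbf 1^\perp\otimes\mathbb R^n$ and its orthogonal complement are invariant under (1).

**Definition 2.** The rate $r$ is *achievable* if there are $\mu$, $F$ and $c$ such that $\|x(k)\|\le cr^k\|x(0)\|$ for all $k\ge0$, all $x(0)\in\mathcal X$ and all sequences in $\mathbb G$. The MAS is *consensusable over* $\mathbb G$ if some rate $r<1$ is achievable.

**Remark 2.** Suppose that $A$ has no eigenvalue of modulus $r$. Write $A=\operatorname{diag}(A_1,A_2)$, where $A_2$ contains the eigenvalues of modulus less than $r$. If $F_1$ achieves the rate $r$ for the first block, then $[F_1\ \ 0]$ achieves it for $A$, since the second block is driven by an input of size $O(r^k)$. We may therefore discard $A_2$, and take $F=0$ if nothing remains. By deleting redundant inputs, we may also assume that the remaining $B$ has full column rank. $\square$

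The design uses coordinates in which a small Mahler measure makes $A$ nearly normal, whatever its size. The next lemma combines the parametric Lyapunov equation of [13] with Henrici's departure from normality [14].

**Lemma 1.** *Suppose that Assumption (A) holds and all $|\lambda_i(A)|>r$, where $0<r\le1$. Write $M_r=M_r(A)$. In suitable state coordinates,*

$$
AA'=r^2(I+BB'),\qquad \|B\|^2\le M_r^2-1,\qquad \|A-A_0\|\le\sqrt2\,(M_r-1), \tag{4}
$$

*where $A_0$ is a complex normal matrix with the same eigenvalues as $A$.*

*Proof:* The matrix $P=\sum_{k\ge1}r^{2k}A^{-k}BB'(A')^{-k}$ is positive definite and satisfies $APA'=r^2(P+BB')$. Choose coordinates in which $P=I$. Then $\det(I+BB')=M_r^2$, so $\|B\|^2\le\operatorname{tr}BB'\le M_r^2-1$.

Take a unitary triangularization of $A$, and let $A_0$ correspond to its diagonal part. In the Frobenius norm,

$$
\|A-A_0\|_{\rm F}^2=r^2\Big[\operatorname{tr}BB'-\sum_i\big(|\lambda_i|^2r^{-2}-1\big)\Big]\le M_r^2-1-2\log M_r\le2(M_r-1)^2 .
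$$

The last inequality follows by comparing derivatives on $[1,\infty)$. $\square$

In these coordinates, choose real numbers $c_l$ and real polynomials $f_l$ for which the following matrix $Z$ is positive definite, and set

$$
Z=\sum_lc_lf_l(A)f_l(A)',\qquad \Gamma=(B'Z^{-1}B)^{-1},\qquad F=\Gamma B'Z^{-1}A. \tag{5}
$$

We analyze the transpose of the closed loop. Let $0<\mu\le1$ and $W(k)=I-\mu\mathcal L(k)$. For $\xi(0)\in\mathcal X$, consider

$$
\begin{aligned}
y(k)&=(I\otimes B')\xi(k), & v(k)&=(W(k)\otimes I)y(k),\\
\tilde\xi(k)&=\xi(k)+(I\otimes Z^{-1}B\Gamma)[v(k)-y(k)], & \xi(k+1)&=(I\otimes A')\tilde\xi(k).
\end{aligned} \tag{6}
$$

Observe that $(I\otimes B')\tilde\xi=v$. Define

$$
V(\xi)=\xi'(I\otimes Z)\xi,\qquad D_\Gamma(k)=y(k)'\big[(I-W(k)'W(k))\otimes\Gamma\big]y(k)\ge0 .
$$

**Lemma 2.** *Along (6), $V(\tilde\xi(k))=V(\xi(k))-D_\Gamma(k)$ and*

$$
r^{-2}V(\xi(k+1))-V(\xi(k))=-D_\Gamma(k)+\sum_lc_l\big\|(I\otimes B'f_l(A'))\tilde\xi(k)\big\|^2. \tag{7}
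$$

*If $\|\xi(K)\|\le cr^K\|\xi(0)\|$ for all $K$, all $\xi(0)\in\mathcal X$ and all sequences in $\mathbb G$, then $F$ achieves the rate $r$.*

*Proof:* Expanding gives $V(\tilde\xi)=V(\xi)+v'(I\otimes\Gamma)v-y'(I\otimes\Gamma)y$, which is the first claim. By (4),

$$
r^{-2}AZA'-Z=\sum_lc_lf_l(A)BB'f_l(A)',
$$

and (7) follows.

Extend a sequence in $\mathbb G$ to $k<0$ by $\mathcal L(k)=\mathcal L(k\bmod T)$. This preserves (2). The transpose of the transition matrix of (1) from 0 to $K$ is the transition matrix of (6) for the sequence $k\mapsto\mathcal L(K-1-k)'$. That sequence belongs to $\mathbb G$, and the two matrices have the same norm on $\mathcal X$. $\square$

## III. Unstable MAS

If even one graph in the sequence is disconnected, the map $y\mapsto v$ has $\ell_2$ gain 1. Connectivity yields a strict loss of energy only for signals that nearly follow the averaging recursion $y(k+1)=v(k)$. The next lemma makes this precise.

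The use of cuts in the sorted vector comes from [4], and that of sorted partial sums from [15]. For a fixed graph, the constant $4s^2$ is Fiedler's [16]. What we need in addition is to retain that constant under both time variation and forcing.

**Lemma 3.** *Let $\mu=1/(1+\delta)$ and $\kappa=8\delta/(1+5\delta)$. For a sequence in $\mathbb G$ and arbitrary vectors $y(t)\in\mathbf 1^\perp\subset\mathbb R^N$, put*

$$
v(t)=W(t)y(t),\qquad d(t)=y(t+1)-v(t),\qquad D(t)=\|y(t)\|^2-\|v(t)\|^2 .
$$

*Then, with $(\cdot)_+$ the positive part,*

$$
\sum_{t=k}^{k+T-1}D(t)\ \ge\ \kappa\Big(s\|y(k)\|-\sum_{t=k}^{k+T-1}\|d(t)\|\Big)_+^2. \tag{8}
$$

*Proof:* For $z\in\mathbb R^N$, let $z^\downarrow$ be its decreasing rearrangement. Let $S_p(z)$ be the sum of its $p$ largest entries, and call the index set of these entries a *top set*. For $1\le p<N$ define the gap

$$
g_p(z)=z^\downarrow_p-z^\downarrow_{p+1}=2S_p(z)-S_{p-1}(z)-S_{p+1}(z).
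$$

Put $\phi_p(t)=S_p(y(t))-S_p(v(t))$, so that $\phi_0=\phi_N=0$.

*One averaging step.* Let $U$ and $U'$ be top sets of size $p$ for $y$ and $v$. The numbers $w_j=\sum_{i\in U'}W_{ij}$ lie in $[0,1]$ and sum to $p$. Therefore

$$
\phi_p=\sum_{j\in U}(1-w_j)y_j-\sum_{j\notin U}w_jy_j\ \ge\ g_p(y)\sum_{i\in U',\,j\notin U}W_{ij}\ \ge0. \tag{9}
$$

It follows that $g_p(v)\ge g_p(y)-2\phi_p$. Summation by parts in $D=\sum_i(y_i^\downarrow-v_i^\downarrow)(y_i^\downarrow+v_i^\downarrow)$ gives

$$
D=\sum_{p=1}^{N-1}\phi_p\,[g_p(y)+g_p(v)]. \tag{10}
$$

*The forcing.* Along the straight segment from $v(t)$ to $y(t+1)$, the sorted vector is continuous and piecewise linear. Its velocity on each piece is a permutation of $d(t)$, so the vector of gaps moves with speed at most $2\|d(t)\|$. Let $e_p$ be the total variation of $g_p$ over these segments for $k\le t<k+T$. By Minkowski's inequality,

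$$
\|e\|\le2\sum_{t=k}^{k+T-1}\|d(t)\|. \tag{11}
$$

*One cut.* Fix $p$ with $G:=g_p(y(k))-e_p>0$, and put $\Phi(t)=\sum_{k\le t'<t}\phi_p(t')$. The preceding bounds give

$$
g_p(y(t))\ge G-2\Phi(t),\qquad g_p\ge G-2\Phi(t+1)\ \text{ on the segment }[v(t),y(t+1)]. \tag{12}
$$

Let $\theta=\delta/(1+3\delta)$. We claim that $\Phi(k+T)\ge\theta G$.

Suppose not. Then all the gaps in (12) exceed $(1-2\theta)G>0$. The top set is therefore unique, and it is constant along each segment. There are two cases.

- The top set changes at an averaging step. Some $j$ then lies in $U'\setminus U$, and the last sum in (9) is at least $W_{jj}\ge1-\mu=\mu\delta$.
- The top set never changes. By (2), the last sums in (9) then add up to at least $\mu\delta$ over the window.

In both cases $\Phi(k+T)\ge\mu\delta(1-2\theta)G=\theta G$, a contradiction.

The function $\varphi\mapsto(G-2\varphi)_+$ is convex, so the trapezoidal rule overestimates its integral. Gaps are nonnegative, so (12) and the claim give

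$$
\sum_{t=k}^{k+T-1}\phi_p(t)\,[g_p(y(t))+g_p(v(t))]\ge\int_0^{\theta G}2(G-2\varphi)\,d\varphi=2\theta(1-\theta)G^2\ge\frac\kappa4G^2 .
$$

*All cuts.* Write $g=g(y(k))$. Summing over $p$ and using (10),

$$
\sum_{t=k}^{k+T-1}D(t)\ge\frac\kappa4\sum_p(g_p-e_p)_+^2\ge\frac\kappa4\big(\|g\|-\|e\|\big)_+^2 .
$$

Since $y(k)$ has zero sum, the spectral gap of the path gives $\|g\|\ge2s\|y(k)\|$. Together with (11), this proves (8). $\square$

We can now state the main result.

**Theorem 1.** *Let Assumption (A) hold, and let $0<r\le1$.*

*(a) If $\varepsilon:=T\omega_r(A)/s<1$ and*

$$
\log M_r(A)\le\frac{(1-\varepsilon)^2}{1+14\delta}\,h, \tag{13}
$$

*then some rate smaller than $r$ is achievable. In particular, for $r=1$ the MAS is consensusable over $\mathbb G$.*

*(b) Let $m=1$, $\delta<1$ and $|\lambda_i(A)|\ge r$ for all $i$. If the disagreement is $O(r^k)$ for each initial state and each sequence in $\mathbb G$, then*

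$$
\log M_r(A)\le\frac{h}{1-\delta}. \tag{14}
$$

*This remains true if $F$ is replaced by any preassigned sequence of gains $F(k)$.*

*Proof:* (a) Put $\Omega=\omega_r(A)+\sqrt2(M_r-1)$. We first show that

$$
T\Omega<s,\qquad M_r^2-1<\frac\kappa T(s-T\Omega)^2. \tag{15}
$$

Let $u=\log M_r$, so that $u\le\delta/(1+14\delta)$. Since $e^{2u}-1\le2u/(1-u)$, condition (13) gives

$$
2(M_r-1)\le M_r^2-1\le\frac{2h(1-\varepsilon)^2}{1+13\delta}.
$$

Using $s\le1/\sqrt2$, we obtain

$$
1-\frac{T\Omega}{s}\ge(1-\varepsilon)\Big(1-\frac{4\delta}{1+13\delta}\Big)=(1-\varepsilon)\frac{1+9\delta}{1+13\delta}.
$$

Now (15) follows from $\kappa s^2/T=2h/(1+5\delta)$ and $(1+9\delta)^2>(1+5\delta)(1+13\delta)$.

The strict inequalities (15) survive a small decrease of $r$. Make such a decrease, so that no eigenvalue has modulus $r$, and apply Remark 2 and Lemma 1. Then $\Omega>0$ and $\|A-I\|\le\Omega$. Put

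$$
\vartheta=1-\frac{T\Omega}s,\qquad a=\frac{\kappa\vartheta s^2}{T},\qquad b=\frac{\kappa T\vartheta}{1-\vartheta}.
$$

Take $\mu=1/(1+\delta)$ and the gain (5) with

$$
Z=aI-b(A-I)(A-I)'.
$$

We have $a-b\Omega^2=(\kappa/T)(s-T\Omega)^2$. Hence (15) and (4) give $Z>BB'$, and therefore $\Gamma>I$.

Along (6), define $D$ and $d$ as in Lemma 3. Then $d=(I\otimes B'(A'-I))\tilde\xi$, $D_\Gamma\ge D$ and $\|v\|\le\|y\|$. Thus (7) yields

$$
r^{-2}V(\xi(k+1))-V(\xi(k))\le a\|y(k)\|^2-D(k)-b\|d(k)\|^2. \tag{16}
$$

For $p,q\ge0$ one has $(p-q)_+^2\ge\vartheta p^2-\frac{\vartheta}{1-\vartheta}q^2$. Apply this inequality and Cauchy–Schwarz to (8), in each of the $m$ channels. Every sequence $y$ with values in $\mathbf 1^\perp\otimes\mathbb R^m$ then satisfies

$$
a\|y(k)\|^2\le\frac1T\sum_{t=k}^{k+T-1}\big[D(t)+b\|d(t)\|^2\big]. \tag{17}
$$

Fix $K$. Apply (17) to the sequence that equals the output of (6) up to time $K$ and then follows $y(t+1)=v(t)$. For this sequence, $d(t)=0$ for $t\ge K$, and $\sum_{t\ge K}D(t)\le\|y(K)\|^2$. Multiply (17) by $r^{-2k}$ and sum over $0\le k<K$. Since $r^{-2k}\le r^{-2\min\{t,K\}}$ in every term,

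$$
\sum_{k<K}r^{-2k}\big[a\|y(k)\|^2-D(k)-b\|d(k)\|^2\big]\le r^{-2K}\|y(K)\|^2 .
$$

Combining this with (16) gives

$$
\xi(K)'\,[I\otimes(Z-BB')]\,\xi(K)\le r^{2K}V(\xi(0)).
$$

As $Z>BB'$, Lemma 2 proves (a).

(b) We adapt the determinant argument of [1]. Take two undirected graphs. The first is the path with weights $\delta/T$. The second adds to it the edges $\{i,N+1-i\}$ with weights $1-\delta$. Every sequence formed from these two graphs belongs to $\mathbb G$.

The vector $w$ with entries $\cos(\pi(2i-1)/2N)$ is an eigenvector of both Laplacians, with eigenvalues $\ell_1=h$ and $\ell_2=h+2(1-\delta)$. On $w\otimes\mathbb R^n$, the closed-loop matrix at time $k$ has determinant

$$
(1-\ell f_k)\det A,\qquad f_k=\mu F(k)A^{-1}B,\qquad \ell\in\{\ell_1,\ell_2\}.
$$

Because $\ell_2(1-\ell_1f_k)-\ell_1(1-\ell_2f_k)=\ell_2-\ell_1$, one of the two graphs gives

$$
|1-\ell f_k|\ge\frac{\ell_2-\ell_1}{\ell_2+\ell_1}=\frac{1-\delta}{1-\delta+h}.
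$$

Choose that graph at each time. The determinant of the $k$-step transition matrix is $O(r^{nk})$ by hypothesis. Hence $M_r=|\det A|/r^n\le1+h/(1-\delta)$, which implies (14). $\square$

For a chain of integrators, $\omega_r=0$ and $M_r=r^{-n}$. Theorem 1 then reads as follows.

**Corollary 1.** *Let Assumption (A) hold, with $m=1$, $\delta<1$ and all eigenvalues of $A$ equal to 1. The infimum $r_*$ of the achievable rates satisfies*

$$
\frac{1}{1+14\delta}\cdot\frac hn\ \le\ \log\frac1{r_*}\ \le\ \frac1{1-\delta}\cdot\frac hn .
$$

Thus, for small $\delta$, a chain of $n$ integrators is $n$ times slower than one integrator. Its order does not change the dependence on $N$ or $T$. The next consequence needs no separate assumption on frequencies.

**Corollary 2.** *Let $(A,B)$ be obtained from a controllable continuous-time plant by zero-order-hold sampling with period $\tau$. Among the poles in the closed right half-plane, let $\sigma$ be the sum of the real parts, assumed positive, and let $\beta\sigma$ be the largest modulus. The MAS is consensusable over $\mathbb G$ if*

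$$
T\tau\le\frac{1}{1+(14+8\beta)\delta}\cdot\frac{4\delta\sin^2(\pi/2N)}{\sigma}.
$$

*If $m=1$, $\delta<1$ and the plant has no pole in the open left half-plane, then consensusability requires*

$$
T\tau\le\frac1{1-\delta}\cdot\frac{4\delta\sin^2(\pi/2N)}{\sigma}.
$$

*Proof:* Here $\log M(A)=\tau\sigma$. Put $q=[1+(14+8\beta)\delta]^{-1}$, and suppose $\tau\sigma\le hq$. Each pole $p$ in the closed right half-plane has $|\tau p|\le\beta\delta q<1/8$. Sampling therefore preserves reachability of these modes, and the other modes can be discarded by Remark 2.

Also $|e^{\tau p}-1|\le\beta\tau\sigma e^{\tau\sigma}$ and $se^{\tau\sigma}\le1$, so $\varepsilon\le4\beta\delta q<1$. Hence

$$
(1-\varepsilon)^2\ge1-8\beta\delta q=(1+14\delta)q,
$$

and (13) holds with $r=1$. The second statement is Theorem 1(b), whose proof does not use reachability. $\square$

**Remark 3.** The design also applies to better-connected families. Consider two-sided sequences satisfying Assumption (L), and fix $0<\mu\le1$. Suppose that every product of $T$ consecutive matrices $W(t)$ has norm at most $\rho<1$ on $\mathbf 1^\perp$.

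The quantity $(\sum_tD(t))^{1/2}$, summed over a window, is a seminorm of $y$. By telescoping, it is at least $\sqrt{1-\rho^2}\,\|y(k)\|$ on the free response, and at most $\|d(t)\|$ on the response to a single $d(t)$. So (8) holds with $\kappa=1$ and $s=\sqrt{1-\rho^2}$. The hypothesis is preserved by transposition combined with time reversal. Therefore (15), with these constants, guarantees the rate $r$ on this family. $\square$

On fixed graphs with nonzero Laplacian eigenvalues in $[h,2]$, dynamic compensation raises the admissible $\log M(A)$ to order $\sqrt h$ [2]. To see whether this persists, put a linear time-invariant compensator, driven by one scalar relative signal, in series with each agent. The combined states obey

$$
\zeta_i(k+1)=\mathcal A\zeta_i(k)-\mathcal B\,\mathcal C\sum_ja_{ij}(k)[\zeta_i(k)-\zeta_j(k)], \tag{18}
$$

where $\mathcal B$ is a column and $\mathcal C$ is a row. The real matrix $\mathcal A$ is block triangular with $A$ as a diagonal block, so $M(\mathcal A)\ge M(A)$. Time variation is known to obstruct acceleration in distributed optimization [17]. The following is a counterpart for the Mahler measure.

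**Theorem 2.** *Let $N\ge3$. If $\zeta_i(k)-\zeta_j(k)\to0$ for all $i,j$, all initial states and all undirected sequences in $\mathbb G$, then*

$$
\frac{M(\mathcal A)-1}{M(\mathcal A)+1}\le\Big(\frac{h}{1-\delta/T}\Big)^{N/(N+2)}.
$$

*For fixed $T$ and $\delta$, this gives $\log M(A)\le(2+o(1))\,h/(1-\delta/T)$ as $N\to\infty$.*

*Proof:* Index the agents modulo $N$. Put $\varpi=e^{2\pi\iota/N}$, $\gamma=\cos(\pi/N)$ and $\alpha_0=1-\delta/T$. Start from the cycle with weights $\delta/2T$. Add the weight $\alpha p_{i+j}(k)$ to each pair $\{i,j\}$, where $0\le\alpha\le\alpha_0$ and $p(k)$ is any probability vector. The resulting sequence belongs to $\mathbb G$.

States of the form $\zeta_i=\operatorname{Re}(\varpi^i\Xi)$ keep this form, and

$$
\Xi(k+1)=[\mathcal A-(\ell+\alpha)\mathcal{BC}]\,\Xi(k)+\alpha c(k)\,\mathcal B\,\overline{\mathcal C\Xi(k)} .
$$

Here $\ell=(\delta/T)(1-\cos(2\pi/N))$ and $c(k)=\sum_lp_l(k)\varpi^{-l}$. Any sequence with $|c(k)|\le\gamma$ can be realized, since $\gamma$ is the inradius of the regular $N$-gon.

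The choice $c=0$ shows that $\mathcal A-(\ell+\alpha)\mathcal{BC}$ is Schur stable. Thus

$$
H(z)=\mathcal C(zI-\mathcal A+\ell\mathcal{BC})^{-1}\mathcal B
$$

is analytic on $|z|\ge1$, and $1+\alpha H\ne0$ there. We claim that

$$
|1+\alpha H(z)|>\alpha\gamma|H(z)|\qquad(|z|\ge1,\ 0<\alpha\le\alpha_0). \tag{19}
$$

If this fails at $z$, then $c(k)=(z/\bar z)^k(1+\alpha H(z))/(\alpha H(z))$ is admissible. It produces a solution $\Xi(k)=z^k\Xi(0)$ with $\mathcal C\Xi(0)=1$, contradicting consensus.

Let $\mathcal K$ be the disc $\{X:|X-1|\le\gamma|X|\}$. By (19), $-H$ avoids $t\mathcal K$ for all $t\ge1/\alpha_0$. This disc contains $1/(1+\gamma)$ and meets every ray of the cone $|\arg X|\le\pi/2-\pi/N$. Since $t\mathcal K+t'\mathcal K=(t+t')\mathcal K$ for $t,t'\ge0$, the function $-H$ avoids the translate of this cone by $1/\Lambda$, where $\Lambda=\alpha_0(1+\gamma)$. Hence $1+\Lambda H\ne0$ and

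$$
|\arg(1+\Lambda H)|<\frac\pi2+\frac\pi N .
$$

With $\nu=N/(N+2)$, the function $\Psi=(1+\Lambda H)^\nu$ therefore has positive real part, and $\Psi(\infty)=1$. Put $\Psi_0=(1+\Lambda/\ell)^\nu$. Since

$$
1-\ell H(z)=\frac{\det(zI-\mathcal A)}{\det(zI-\mathcal A+\ell\mathcal{BC})},
$$

the function $(\Psi_0-\Psi)/(\Psi_0+\Psi)$ vanishes at the eigenvalues of $\mathcal A$ outside the unit circle, with multiplicity. It is bounded by 1. Dividing by the corresponding Blaschke product and evaluating at $\infty$ gives

$$
\frac{\Psi_0-1}{\Psi_0+1}\le\frac1{M(\mathcal A)} .
$$

Thus $(M(\mathcal A)-1)/(M(\mathcal A)+1)\le\Psi_0^{-1}\le(\ell/\Lambda)^\nu$. Finally, $\ell/\Lambda=h/\alpha_0$. $\square$

**Example 1.** In [12, Example 2], four triple integrators use the unit-weight edges of a ring in turn. When an edge is active only at every third step, the gain used there diverges, and it is suggested that no protocol can overcome such sparse communication.

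That sequence belongs to $\mathbb G(4,9,1)$, for which $h>0.065$. Since $3\log(1/0.9986)<h/15$, Theorem 1 supplies a static gain with rate $0.9986$ on the whole class. More generally, an integrator chain is consensusable for every finite $T$, with a gain that depends on $T$. An exponentially unstable single-input agent without stable modes is not, by (14).

## IV. Oscillatory MAS

Theorem 1(a) requires frequencies below $s/T\approx\pi/(2NT)$. We now show that a restriction of this order is unavoidable, and that the limiting frequency is $2\pi/(NT)$.

The reason is a count of zeros. To be invisible to the protocol, $N$ distinct outputs must produce at least $N-1$ coincidences in each window. Each of the $\binom N2$ differences has at most $\omega/\pi$ zeros per unit time if its frequencies are at most $\omega$.

We use the following consequence of Carleman's formula [18, §3.7]. *If $f\not\equiv0$ is entire of exponential type and $|f(\iota u)|\le ce^{\omega|u|}$ for real $u$, then the sum over its integer zeros satisfies*

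$$
\sum_{1\le t\le R,\ f(t)=0}\frac1t\ \le\ \frac\omega\pi\log R+O(1). \tag{20}
$$

Indeed, in that formula the semicircle term is bounded above, and the term from the imaginary axis is at most $(\omega/\pi)\log R+O(1)$. Each integer zero contributes $1/t-t/R^2$, and all other zeros contribute nonnegative amounts.

A compactness argument, in the manner of Beurling's sampling theorem [19], turns the count into an observability inequality. Let $\mathsf S$ be the forward shift on sequences.

**Lemma 4.** *Let $0<\omega<2\pi/(NT)$. Put $\psi(z)=(z\cos\omega-1)/\sin\omega$ and $w_l=1/(2l(l+1))$. There is an integer $J=J(N,T,\delta,\omega)$ such that*

$$
\|y(0)\|^2-\sum_{l=1}^Jw_l\big\|(\psi(\mathsf S)^ly)(0)\big\|^2\le J\sum_{t=0}^J\|\mathcal L(t)y(t)\|^2 \tag{21}
$$

*for all sequences in $\mathbb G$ and all $y(0),\dots,y(J)\in\mathbf 1^\perp$.*

*Proof:* Otherwise each $J$ has a counterexample with $\|y(0)\|=1$. For it, the vectors $b_l=(\psi(\mathsf S)^ly)(0)$ satisfy $\|b_l\|\le2l$ for $1\le l\le J$, and $\|\mathcal L(t)y(t)\|^2\le1/J$. The binomial theorem gives

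$$
(\cos\omega)^ty(t)=\sum_{l=0}^t\binom tl(\sin\omega)^lb_l .
$$

A diagonal subsequence converges to a sequence in $\mathbb G$ and to vectors $b_l$ and $y(t)$ that satisfy this identity and the bounds on $b_l$. In the limit, $\|y(0)\|=1$ and $\mathcal L(t)y(t)=0$ for all $t\ge0$.

Choose $\omega<\omega'<2\pi/(NT)$, so that $\omega'<\pi/2$. Define the vector function

$$
f(z)=\frac1{2\pi\iota}\oint_{|u|=\sin\omega'}(1+u)^z\sum_{l\ge0}\frac{(\sin\omega)^lb_l}{u^{l+1}}\,du .
$$

It is entire of exponential type, and $f(t)=(\cos\omega)^ty(t)$ for integers $t\ge0$. On the contour $|\arg(1+u)|\le\omega'$, so $\|f(z)\|\le ce^{\omega'|z|}$ on the imaginary axis.

Group together the agents whose components $f_i$ are identical. There are $p\ge2$ groups, because $f(0)$ is nonzero and has zero sum. For a balanced graph,

$$
y'\mathcal Ly=\tfrac12\sum_{i,j}a_{ij}(y_i-y_j)^2 ,
$$

so $a_{ij}(t)>0$ implies $f_i(t)=f_j(t)$.

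By (2), at least $p-1$ distinct pairs of groups are joined by an edge in each window. Apply (20) to the $\binom p2$ nonzero differences and add:

$$
\frac{p-1}T\log R\le\binom p2\frac{\omega'}\pi\log R+O(1).
$$

Hence $\omega'\ge2\pi/(pT)\ge2\pi/(NT)$, a contradiction. $\square$

**Theorem 3.** *(a) For each $0<\omega<2\pi/(NT)$ there is a number $\epsilon_0=\epsilon_0(N,T,\delta,\omega)>0$, independent of $n$ and $m$, with the following property. If Assumption (A) holds, $M(A)^2<1+\epsilon_0$, and $|\arg\lambda|\le\omega$ for every eigenvalue with $|\lambda|\ge1$, then the MAS is consensusable over $\mathbb G$.*

*(b) Let $T$ be even and $m=1$. Suppose that $A$ has an eigenvalue with $|\lambda|\ge1$ and $\arg\lambda=2\pi/(NT)$. Then $\mathbb G$ contains a periodic undirected sequence on which no gain $F$ achieves consensus.*

*Proof:* (a) Take $J$ from Lemma 4 and a number $\epsilon_0\le1$, to be restricted below. Choose $r<1$ so close to 1 that $M_r^2<1+\epsilon_0$ and no eigenvalue has modulus in $[r,1)$. Apply Remark 2 and Lemma 1.

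Then $\|B\|^2\le\epsilon_0$ and $\|A\|\le2$. The eigenvalues have moduli in $[1,M_r]$, so $A$ is within $(1+\sqrt2)(M_r-1)\le2\epsilon_0$ of a unitary matrix with spectrum in the arc $|\arg z|\le\omega$. Since $|\psi|\le1$ on this arc,

$$
\|\psi(A)\|\le1+2\epsilon_0\cot\omega .
$$

Require $(1+2\epsilon_0\cot\omega)^{2J}\le3/2$. As $\sum_lw_l\le1/2$, the matrix

$$
Z=I-\sum_{l=1}^Jw_l\,\psi(A)^l\psi(A')^l
$$

satisfies $\frac14I\le Z\le I$. Use the gain (5) with $\mu=1/2$.

Along (6), put $\chi(k)=\tilde\xi(k)-\xi(k)$. Inequality (3) gives $(I-W)'(I-W)\le I-W'W$. Therefore

$$
\|\chi(k)\|^2\le4V(\chi(k))\le4D_\Gamma(k),\qquad (\mathcal L(k)\otimes I)y(k)=-2(I\otimes B')\chi(k). \tag{22}
$$

Fix $k$, and consider the free response $y^0(t)=(I\otimes B'(A')^t)\tilde\xi(k)$. The difference $y(k+t)-y^0(t)$ equals $-(I\otimes B')\chi(k)$ for $t=0$. For $t\ge1$ it equals

$$
\sum_{l=1}^{t-1}(I\otimes B'(A')^{t-l})\chi(k+l).
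$$

By (22) and $\|\mathcal L\|\le2$, there is a constant $c_1$, depending only on $J$, such that

$$
J\sum_{t=0}^J\|(\mathcal L(k+t)\otimes I)y^0(t)\|^2\le c_1\epsilon_0\sum_{t=0}^JD_\Gamma(k+t).
$$

The last sum in (7) is the left side of (21) for $y^0$, added over the $m$ channels. Writing $V_k=V(\xi(k))$, we obtain

$$
r^{-2}V_{k+1}-V_k\le-D_\Gamma(k)+c_1\epsilon_0\sum_{t=0}^JD_\Gamma(k+t). \tag{23}
$$

Moreover $V_{t+1}\le16V_t$, so $D_\Gamma(t)\le V_t\le16^{t-K}V_K$ for $t\ge K$. Require also $c_1\epsilon_0(J+1)16^J\le1/2$. Multiply (23) by $r^{-2k}$ and sum over $k<K$. The terms $D_\Gamma(t)$ with $t<K$ have nonpositive coefficients. Those with $t\ge K$ contribute at most $\frac12r^{-2K}V_K$. Hence $V_K\le2r^{2K}V_0$, and Lemma 2 applies.

(b) Index the agents modulo $N$. At time $k=pT/2$, for $p=0,1,\dots$, join distinct agents $i$ and $j$ by a unit-weight edge if $i+j+p\equiv0$. At all other times use the empty graph. Every window contains two consecutive such matchings. The two corresponding reflections compose to a shift by one, so their union is connected and the sequence belongs to $\mathbb G$.

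Given $F$, choose an eigenvector $w$ for $\lambda$ with $Fw$ real, and put

$$
x_i(k)=\operatorname{Re}\big(\lambda^ke^{2\pi\iota i/N}w\big).
$$

At time $k=pT/2$ we have $Fx_i(k)=|\lambda|^kFw\cos(\pi(p+2i)/N)$. This has the same value at both ends of every edge. All inputs therefore vanish, and $x$ solves (1). It lies in $\mathcal X$. It does not tend to zero, because $|\lambda|\ge1$ and the real and imaginary parts of $w$ are independent. $\square$

**Remark 4.** For odd $T$, the inclusion $\mathbb G(N,T-1,\delta)\subset\mathbb G(N,T,\delta)$ places the limiting frequency between $2\pi/(NT)$ and $2\pi/(N(T-1))$. Theorem 3 does not say that every higher frequency fails. $\square$

**Example 2.** In [12, Example 1], four oscillators of frequency $\pi/4$ fail to reach consensus when the edges of a ring are used in turn. That sequence belongs to $\mathbb G(4,3,1)$, for which $2\pi/(NT)=\pi/6$. By Theorem 3(a), every reachable agent whose eigenvalues lie on the unit circle with frequencies below $\pi/6$ is consensusable over this class, whatever its Jordan blocks. For windows of length 2 the limiting frequency is exactly $\pi/4$. So no static gain synchronizes the oscillators of [12] over all of $\mathbb G(4,2,1)$ either.

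## V. Conclusion

Two time scales govern how often a balanced graph must be connected. Growth limits the window to about $\pi^2\delta/(N^2\log M(A))$. For static gains and slowly oscillating single-input agents without stable modes, we have determined this limit up to a factor $1+O(\delta+\varepsilon)$, uniformly in the order of the agent. Oscillation at frequencies up to $\omega$ can cause resonance only once the window reaches $2\pi/(N\omega)$, and this value is attained for even windows.

We have not determined the exact constant when $\delta$ is not small. For frequencies between $\sin(\pi/2N)/T$ and $2\pi/(NT)$, the tolerable instability is shown to be positive but is not estimated. Unbalanced graphs and sharp multi-input thresholds are also outside the present results.
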